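# THE COMPLEXITY OF TESTING TWO FORECASTERS

Claude

*Autonomous unpublished manuscript*

Two forecasters predict the same sequence of $n$ wet and dry days, and a test passes or fails each of them. Olszewski and Sandroni showed that if the test is likely to pass anyone who knows the distribution of nature, then two ignorant forecasters who randomize independently can both pass it. We determine how much computation this takes. We construct a linear-time test that also asks for forecasts on histories that did not occur. Suppose two isolated forecasters both pass it with probability $n^{-c}$ on every sequence, where $c>0$ is a small constant. Then a polynomial-space algorithm can use them to solve every problem in EXP, as well as exponentially large instances of a PPAD-complete problem. Conversely, solving such instances is enough to fool any polynomial-time test. Up to an inverse-polynomial loss in the probability of passing, polynomial space suffices if the forecasters share $O(\log n)$ random bits, if the test sees only realized forecasts, or if each settles for half the probability guaranteed to an informed forecaster. Unless PSPACE = EXP, the factor one half cannot be improved.

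KEYWORDS: Forecast testing, multiple experts, bounded rationality, PPAD.

## 1. INTRODUCTION

IMAGINE A CITY that hires two weather forecasters and keeps them apart. It collects their predictions, observes the weather, and decides whom to retain. The city knows nothing about the climate, but it wants to be fair: a forecaster who reports the true probabilities should almost always be retained, whatever her colleague says. Can two forecasters who know nothing both keep their jobs?

For one forecaster the answer is well known. Foster and Vohra (1998) showed that randomized forecasts can be calibrated on every sequence. Sandroni (2003) extended this to every finite test that *passes the truth*, that is, accepts the true probabilities with high probability. Fortnow and Vohra (2009) observed that the ignorant strategy may be expensive. They built a linear-time test that can be passed ignorantly only by solving PSPACE-hard problems.

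Later work on the cost of manipulation also concerns a single forecaster. Chung, Lui, and Pass (2013) obtained efficient charlatans when nature is itself a polynomial-time algorithm. Hu and Shmaya (2013) showed that, with an unbounded horizon, some computable test defeats every computable strategy, although an oracle for the halting problem restores manipulability. Hazan and Kakade (2012) showed that fast calibration over many outcomes would yield fast algorithms for the class PPAD.

A separate literature compares several forecasters. Al-Najjar and Weinstein (2008) and Feinberg and Stewart (2008) gave tests that perform well when one of them is informed. Olszewski and Sandroni (2009) considered the case in which none is. They proved that ignorant forecasters can randomize independently so that all are likely to pass, whatever the data. Their theorem rests on a fixed-point argument and does not say what the strategies cost.

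### 1.1. *Two Computationally Bounded Forecasters*

Fortnow and Vohra's test makes the forecaster act as the prover in an interactive proof. With one prover, such proofs capture PSPACE (Shamir (1992)). With two isolated provers they capture nondeterministic exponential time, NEXP (Babai, Fortnow, and Lund (1991)). We ask whether a second forecaster brings a similar gain. There is reason for doubt. Two provers are checked against each other by being asked different questions, whereas two forecasters see the same weather.

We show that there is a gain, and that the class it leads to is the exponential version of PPAD. The class PPAD describes the difficulty of finding Brouwer fixed points and Nash equilibria. Its exponential version consists of PPAD instances that are generated from a short input in exponential time. Throughout, the horizon $n$ is large, each forecaster uses polynomially many random bits, and neither sees the other's forecasts. Our main results are the following.

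- There is a linear-time test $T^*$ that fails a truthful forecaster with probability $2^{-\Omega(n^{1/6})}$ and has the following property. Suppose two independent forecasters both pass with probability at least $n^{-c}$ on every sequence, for a small absolute constant $c>0$. Then a polynomial-space algorithm that queries them can solve exponentially large instances of a PPAD-complete problem, and can decide any language in exponential time, EXP (Theorem 6).
- For any polynomial-time test that passes the truth, solving one such instance lets each of two independent ignorant forecasters pass with the probability guaranteed to an informed one, less an exponentially small amount (Theorem 3).

Thus exponential time suffices to fool every polynomial-time test of two forecasters if and only if it suffices for exponential PPAD. Polynomial space suffices if and only if, in addition, PSPACE = EXP.

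Two features separate $T^*$ from the test of Fortnow and Vohra. First, our reduction runs in polynomial space, where theirs runs in probabilistic polynomial time. This is enough to show hardness beyond PSPACE. Second, $T^*$ asks counterfactual questions, as tests may in the model of Olszewski and Sandroni. They all have the form "Had the last few days gone this other way, would you have considered rain at least as likely as not?"

Counterfactual questions, independence, and the demand that *both* forecasters pass are all needed. Let a polynomial-time test pass the truth with probability $1-\varepsilon$, and let $\delta$ be inverse polynomial. Then polynomial-space forecasters can achieve each of the following (Theorems 4 and 5).

- Each passes with probability $1-\varepsilon-\delta$ if they share $O(\log n)$ random bits. In particular, one forecaster never needs more than polynomial space to do so.
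- Each passes with probability $1-\varepsilon-\delta$, using independent randomness, if the test sees only realized forecasts.
- Each passes with probability $(1-\varepsilon)/2-\delta$, using independent randomness, whatever the test asks.

On $T^*$, therefore, one half is the exact limit for independent polynomial-space forecasters, unless PSPACE = EXP.

The idea of the lower bound is that independence multiplies probabilities. Suppose one forecaster says "rain" after one history with probability $z$, and the other says it after another history with probability $z'$. Then both say it with probability $zz'$. By betting against the forecasters, the test can force the probability of "rain" after a third history to be close to $1-zz'$. This is a NAND gate, and there are enough histories for exponentially many gates. The main difficulty is that, conditional on having survived so far, the forecasters are no longer independent. We restore approximate independence by restricting each to a suitable set of random choices.

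Section 2 sets out the model. Section 3 reduces ignorant passing to a fixed-point problem. Section 4 treats the cases in which polynomial space is enough. Section 5 constructs $T^*$ and proves the lower bound.

## 2. DEFINITIONS

Let $S=\{0,1\}$, and let $H_n$ be the set of the $2^n-1$ *histories* of length less than $n$. A *theory* is a function $P:H_n\to[0,1]$, where $P(h)$ is the forecast that outcome 1 follows $h$. A theory induces a distribution on $S^n$, and every distribution arises in this way. Coupling the outcomes one period at a time shows that, for every $\ell:S^n\to[0,1]$,

$$|E_P\,\ell-E_Q\,\ell|\le n\max_h|P(h)-Q(h)|. \tag{1}$$

A *grid theory* is one whose forecasts are multiples of $2^{-n}$.

A *test* assigns to a sequence $s\in S^n$ and theories $P_1,P_2$ two verdicts $T_i(s,P_1,P_2)\in\{0,1\}$, for $i=1,2$. The verdict 1 means PASS. The test *passes the truth with probability* $1-\varepsilon$, where $\varepsilon$ may depend on $n$, if for all $P_1,P_2$ and both $i$,

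$$\Pr_{P_i}\big(\{s:T_i(s,P_1,P_2)=0\}\big)\le\varepsilon .$$

Our tests are deterministic algorithms. They read $s$ and may ask for the digits $\lfloor 2^jP_i(h)\rfloor$ of any forecast, at a cost of $|h|+j$ steps. A question is *counterfactual* if $h$ is not a prefix of $s$. A test that never asks such a question is *prequential*.

A *forecaster* $F$ is a deterministic algorithm that takes the horizon $n$, a *seed* $\omega$ of length polynomial in $n$, and a history $h$. It returns a forecast with polynomially many binary digits. The seed is drawn uniformly, once, before any outcome is observed, and it determines a theory $F^\omega$. Time and space are measured in terms of $n$, and *exponential* means $2^{n^{O(1)}}$. Two forecasters are *independent* if their seeds are independent. Their algorithms may be designed together, with full knowledge of the test.

Forecaster $i$ *ignorantly passes with probability* $\alpha$ if, for every $s\in S^n$,

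$$\Pr_{\omega_1,\omega_2}\big(T_i(s,F_1^{\omega_1},F_2^{\omega_2})=1\big)\ge\alpha .$$

The pair *jointly passes with probability* $\gamma$ if, for every $s$, both verdicts are 1 with probability at least $\gamma$. If each passes with probability $\alpha$, they jointly pass with probability $2\alpha-1$.

An *exponential PPAD problem* consists of a search problem in PPAD (Papadimitriou (1994)) and an algorithm that turns each string $x$ into an instance of it in time exponential in $|x|$. The task is to find a solution of that instance, given $x$. Exhaustive search takes doubly exponential time. Exponential time would suffice if PPAD could be solved in polynomial time.

We need two facts about PPAD. A *pure circuit* is a set of nodes, each the output of exactly one gate, with cycles allowed. A *solution* gives each node a value in $\{0,1,\bot\}$, subject to the rules below. The values 0 and 1 are called *pure*.

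- A NAND gate has two inputs and one output. The output is 1 if either input is 0, and is 0 if both inputs are 1.
- A PURIFY gate has one input and two outputs. At least one output is pure. If the input is pure, both outputs equal it.
- A constant gate outputs a specified pure value.

We allow the two inputs of a NAND gate to coincide. An *exponential family* is a map $x\mapsto C_x$ from strings to pure circuits that is computable in exponential time.

THEOREM 1—Deligkas, Fearnley, Hollender, and Melissourgos (2022, Corollary 2.2): *Solving pure circuits is PPAD-hard, even without constant gates.*

THEOREM 2—Etessami and Yannakakis (2010, Proposition 2.2): *Suppose each instance $I$ specifies a map $\Phi_I$ from a unit cube of dimension $|I|^{O(1)}$ to itself. Suppose that $\Phi_I$ can be evaluated exactly at rational points in polynomial time and has Lipschitz constant $2^{|I|^{O(1)}}$. Then the following problem is in PPAD: given $I$ and a rational $\rho>0$, find a rational point $p$ with $\|\Phi_I(p)-p\|_\infty\le\rho$.*

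## 3. PASSING BY FINDING A FIXED POINT

We begin with an effective version of Olszewski and Sandroni's theorem. There are doubly exponentially many grid theories, so a fixed point in the space of mixed strategies would be too large. Instead we find one theory for each forecaster and let her round it at random. Kakade and Foster (2008) used this device for calibration.

THEOREM 3: *Let $T$ be a polynomial-time test that passes the truth with probability $1-\varepsilon$. There is an exponential PPAD problem with the following property. Any solution on input $1^n$ yields, in exponential time, independent forecasters for horizon $n$ who use grid theories and each ignorantly pass $T$ with probability $1-\varepsilon-(2n+2)2^{-n}$.*

PROOF: A pair of theories $p=(p_1,p_2)$ is a point in a cube of dimension $2|H_n|$. For $u\in[0,1)$, define the grid theory

$$p_i^u(h)=2^{-n}\lfloor 2^np_i(h)+u\rfloor .$$

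Let $u_1,u_2$ be independent and uniform. For $s\in S^n$, let $V_i(s)$ be the probability that $T_i(s,p_1^{u_1},p_2^{u_2})=0$. Extend $V_i$ to histories by

$$V_i(h)=p_i(h)V_i(h1)+(1-p_i(h))V_i(h0).$$

For fixed $u_1,u_2$, the test fails forecaster $i$ with probability at most $\varepsilon$ when $s$ is drawn from $p_i^{u_i}$. By (1), the value at the empty history satisfies

$$V_i(\emptyset)\le\varepsilon+n2^{-n}. \tag{2}$$

Let $\Phi$ replace each $p_i(h)$ by the point of $[0,1]$ nearest to $p_i(h)+V_i(h1)-V_i(h0)$.

We check the hypotheses of Theorem 2, taking as the instance a string of length $2^n$. Each forecast $p_i^u(h)$ jumps at most once as $u$ increases. So $[0,1)$ splits into at most $2^n$ explicit intervals on which $p_i^u$ is constant, and $\Phi(p)$ can be computed exactly in time polynomial in $2^n$ and the length of $p$. If every coordinate of $p$ moves by at most $\Delta$, each rounded forecast changes with probability at most $2^n\Delta$. Then $V_i(s)$ moves by at most $2^{2n+1}\Delta$, and by (1) each $V_i(h)$ moves by at most $(2^{2n+1}+n)\Delta$. Hence $\Phi$ has Lipschitz constant $2^{O(n)}$. Finding $p$ with $\|\Phi(p)-p\|_\infty\le2^{-n}$ is therefore an exponential PPAD problem.

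Fix such a $p$. We claim that $V_i(hb)\le V_i(h)+2^{-n}$ for all $h$ and $b\in S$. Suppose $D=V_i(h1)-V_i(h0)\ge0$; the other case is symmetric. Then $V_i(h0)\le V_i(h)$, and

$$V_i(h1)-V_i(h)=(1-p_i(h))D\le\min\{1-p_i(h),D\}\le2^{-n},$$

because the minimum is the amount by which $\Phi$ moves this coordinate. Summing along $s$ and using (2) gives $V_i(s)\le\varepsilon+2n2^{-n}$ for every $s$.

Forecaster $i$ takes the first $2n$ binary digits of $u_i$ as her seed. Truncating $u_i$ in this way changes her theory with probability at most $2^n2^{-2n}$. The two truncations add at most $2\cdot2^{-n}$ to each probability of failure. *Q.E.D.*

## 4. WHEN POLYNOMIAL SPACE SUFFICES

In this section $1/\delta$ is a positive integer given by a polynomial in $n$, possibly constant. We use the multiplicative weights method of Freund and Schapire (1999), which Chung, Lui, and Pass (2013) applied to forecast testing.

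Let $k$ be the least power of two that is at least $4n/\delta^2$. Given losses $\ell_1,\dots,\ell_k:S^n\to[0,1]$, put

$$w_t(s)=\prod_{r<t}\big(1+\delta\ell_r(s)\big).$$

Let $P_t(h)$ be the conditional probability of 1 after $h$ under the distribution proportional to $w_t$, rounded down to a multiple of $2^{-n}$. Since $P_t$ depends only on earlier losses, we may choose $\ell_t$ as a function of $P_t$.

LEMMA 1: *Suppose $n2^{-n}\le\delta/4$ and $E_{P_t}\ell_t\le e_t$ for all $t$. Then for every $s$,*

$$\frac1k\sum_t\ell_t(s)\le\frac1k\sum_te_t+\delta .$$

PROOF: Let $Z_t=\sum_sw_t(s)$, so that $Z_1=2^n$. By (1), $Z_{t+1}\le Z_t\exp(\delta e_t+\delta^2/4)$. Since $\ln(1+y)\ge y-y^2/2$ for $y\ge0$,

$$\delta\sum_t\ell_t(s)-\frac{k\delta^2}2\le\ln w_{k+1}(s)\le\ln Z_{k+1}\le n+\delta\sum_te_t+\frac{k\delta^2}4 .$$

Divide by $\delta k$ and use $n/(\delta k)\le\delta/4$. *Q.E.D.*

THEOREM 4: *Let $T$ be a polynomial-time test that passes the truth with probability $1-\varepsilon$. For each of the following properties, there are polynomial-space forecasters with seeds of $O(\log n)$ bits who have it for all sufficiently large $n$.*

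(i) *When given the same seed, each ignorantly passes with probability $1-\varepsilon-\delta$.*

(ii) *When given independent seeds, each ignorantly passes with probability $(1-\varepsilon)/2-\delta$.*

PROOF: Run the construction above once for each forecaster, producing losses $\ell^i_t$ and theories $P^i_t$. With seed $t\in\{1,\dots,k\}$, forecaster $i$ uses $P^i_t$.

For (i), let $\ell^i_t(s)=1-T_i(s,P^1_t,P^2_t)$. Because $T$ passes the truth, Lemma 1 applies with $e_t=\varepsilon$ and gives the result.

For (ii), let

$$\ell^1_t(s)=\frac1k\,\big|\{r<t:T_1(s,P^1_t,P^2_r)=0\}\big|,$$

and define $\ell^2_t$ symmetrically. Lemma 1 applies with $e_t=\varepsilon(t-1)/k$. Forecaster $i$ draws the strictly larger seed with probability $(k-1)/(2k)$. By the lemma, the probability that she does so and fails is at most $\varepsilon(k-1)/(2k)+\delta$. So she passes with probability at least

$$(1-\varepsilon)\frac{k-1}{2k}-\delta\ge\frac{1-\varepsilon}2-2\delta .$$

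Running the construction with $\delta/2$ gives (ii).

In both cases $P^i_t(h)$ is computed by summing weights over sequences, one sequence at a time. Each weight is a rational number of polynomial length. It is obtained by running $T$ on theories with index less than $t$, whose forecasts are computed recursively when $T$ asks for them. The recursion has depth $k$, and each level uses a fixed polynomial amount of space. *Q.E.D.*

The advantage of the larger seed in (ii) is the mechanism behind Conitzer's (2009) guarantee of one half for fictitious play. Part (i) covers tests of a single forecaster, since a test may ignore the second forecaster and always pass her.

### 4.1. *Prequential Tests*

If the test sees only realized forecasts, shared randomness is unnecessary. We reduce each forecaster to a short list of theories by the sampling argument of Lipton, Markakis, and Mehta (2003). Such lists can be constructed one period at a time.

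THEOREM 5: *Let $T$ be a polynomial-time prequential test that passes the truth with probability $1-\varepsilon$. There are independent polynomial-space forecasters with seeds of $O(\log n)$ bits who, for all sufficiently large $n$, each ignorantly pass with probability $1-\varepsilon-\delta$.*

PROOF: By Theorem 3, there are two distributions over grid theories under which each forecaster fails on each $s$ with probability at most $\varepsilon+\delta/2$. Let $k$ now be the least power of two that is at least $8n/\delta^2$. Draw $k$ theories independently from each distribution.

Fix $s$ and $i$, and consider the fraction of the $k^2$ pairs on which forecaster $i$ fails. Changing one of the $2k$ draws changes this fraction by at most $1/k$. By McDiarmid's (1989) inequality, it exceeds $\varepsilon+\delta$ with probability at most $e^{-\delta^2k/4}\le e^{-2n}$. Since $2^{n+1}e^{-2n}<1$, some pair of lists keeps the fraction at most $\varepsilon+\delta$ for all $s$ and both $i$.

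Consider the following game of perfect information. In each period a planner announces two lists of $k$ forecasts, all multiples of $2^{-n}$, and nature then chooses the outcome. After $n$ periods, the planner's loss is the larger of the two failure fractions. Because $T$ is prequential, this loss can be computed from the play in polynomial time. By following the lists of theories found above, the planner can hold her loss to $\varepsilon+\delta$.

The game has $2n$ moves, each of polynomial length. Depth-first search therefore finds the planner's lexicographically first optimal move in polynomial space. Each forecaster simulates this strategy along the given history. With seed $t$, forecaster $i$ reports entry $t$ of list $i$. *Q.E.D.*

## 5. HARDNESS BEYOND PSPACE

We first turn pure circuits into systems of equations. We then describe a test that enforces the equations and show that forecasters who pass it must contain a solution.

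### 5.1. *NAND Systems*

A *NAND system* has one gate for each $g\in\{0,1\}^d$. A gate either has a constant value $\kappa(g)\in\{0,1\}$ or has two input gates $L(g)$ and $R(g)$, which may coincide. Cycles are allowed. For vectors $z,z'$ that assign a number in $[0,1]$ to each gate, put

$$\phi_g(z,z')=\begin{cases}\kappa(g)&\text{if $g$ is constant},\\ 1-z_{L(g)}\,z'_{R(g)}&\text{otherwise}.\end{cases}$$

An *$\eta$-solution* is a vector $z$ with $|z_g-\phi_g(z,z)|\le\eta$ for every $g$. We *decode* a number as 0 if it is at most $0.01$, as 1 if it is at least $0.99$, and as $\bot$ otherwise.

The next lemma uses the classical amplification of probabilities by iterated gates (von Neumann (1956), Valiant (1984)).

LEMMA 2: *There is an absolute constant $\eta\in(0,1)$ such that every exponential family $x\mapsto C_x$ has associated NAND systems $N_x$ with the following properties.*

(i) *The length $d$ is polynomial in $|x|$. Both $d$ and the description of any gate $g$ can be computed from $(x,g)$ in polynomial time.*

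(ii) *Each node of $C_x$ is represented by a gate of $N_x$ whose name can be computed in polynomial time. Decoding any $\eta$-solution at these gates gives a solution of $C_x$.*

PROOF: The wiring of $C_x$ may take exponential time to compute. Our first step is to build a pure circuit $D_x$ that computes this wiring internally.

Pad $C_x$ with constant nodes so that its nodes are $1,\dots,K$, where $K=2^{q(|x|)}$ for a fixed polynomial $q$. The circuit $D_x$ contains these nodes and the following *candidates*: the constants 0 and 1, the output of a NAND gate on each ordered pair of these nodes, and the two outputs of a PURIFY gate on each of these nodes. Every node $w$ of $C_x$ corresponds to one candidate, namely the one produced from the same inputs in the same way. Let $\sigma(w,y)$ be 1 if $y$ is that candidate and 0 otherwise.

The bits $\sigma(w,y)$ can be computed from $x$ in exponential time. The standard tableau construction therefore gives an acyclic circuit of NAND and constant gates that computes them all. It has exponential size, and the description of any one of its gates can be computed in polynomial time. Include this circuit in $D_x$. By induction on depth, its nodes take their correct Boolean values in every solution.

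Finally, make each $w$ the output of a binary tree that computes

$$\bigvee_y\big(\sigma(w,y)\wedge y\big),$$

with AND and OR expressed by NAND gates in the usual way. In any solution, a term with $\sigma(w,y)=0$ has value 0 even if $y$ has value $\bot$. So $w$ equals its candidate whenever that candidate is pure. The gate rules only ever require outputs to take pure values. Hence every solution of $D_x$ restricts to a solution of $C_x$.

Our second step replaces each gate of $D_x$ by a gadget of constant size. Two successive NAND gates, each with identical inputs, compute $\psi(t)=1-(1-t^2)^2$. This function is increasing on $[0,1]$, and

$$\psi(t)-t=t(1-t)(t^2+t-1).$$

Its iterates tend to 0 from points below $(\sqrt5-1)/2\approx0.618$ and to 1 from points above. Fix $J$ such that the $J$th iterate satisfies $\psi^J(0.6)\le0.005$ and $\psi^J(0.65)\ge0.995$. Put $\eta=4^{-J}/200$.

Call a chain of $2J$ such gates an *amplifier*. The map $t\mapsto1-t^2$ is 2-Lipschitz on $[0,1]$. So in an $\eta$-solution, an amplifier with input $t$ has output within $4^J\eta=0.005$ of $\psi^J(t)$. The output decodes to 0 if $t\le0.6$ and to 1 if $t\ge0.65$. The gadgets are as follows.

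- A constant gate is kept as it is.
- A NAND gate becomes a NAND gate followed by an amplifier. If either input decodes to 0, the amplifier receives at least $0.99-\eta$. If both decode to 1, it receives at most $0.02+\eta$. In both cases the output is correct.
- For a PURIFY gate with input $u$, the first output is an amplifier applied to $u$. For the second, apply the NAND gadget to $u$ and a constant 1, obtaining $u^*$, and then apply the NAND gadget to $(u^*,u^*)$. If $u$ decodes to a pure value, both outputs decode to that value. If the first output decodes to $\bot$, then $z_u>0.6$. In that case the amplifier that produces $u^*$ receives at most $1-0.6(1-\eta)+\eta<0.6$. So $u^*$ decodes to 0 and the second output decodes to 1.

Give the gates names of a common length $d$, and let unused names be constant gates. Each gate can be described in polynomial time because the same is true of $D_x$. *Q.E.D.*

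### 5.2. *The Test*

To obtain one test for all problems, we use a universal family. If $x$ encodes a machine, an input, and a number $j$ in unary, let $C_x$ be the pure circuit that the machine outputs within $2^j$ steps. In all other cases let $C_x$ be a single constant node. Every exponential family embeds in this one by a polynomial-time map. By increasing $j$, we can make $x$ as long as we wish.

Let $N_x$ be given by Lemma 2. Fix an increasing polynomial $\tau$ with integer coefficients such that $\tau(|x|)$ bounds $d+2$, the length of a self-delimiting code for $x$, and the time needed in Lemma 2(i). Put

$$\theta=\eta/28,\qquad m=\lfloor n^{1/6}\rfloor .$$

The test reads $s$ as the code of a string $x$ followed by $m$ *stages*, each consisting of $m$ *rounds*. A round is a block $(i,g,b)$ of $d+2$ outcomes. The first outcome names a forecaster $i$, the next $d$ name a gate $g$ of $N_x$, and the last is a bit $b$. When $\tau(|x|)\le m$, all of this takes at most $m+m^3\le n$ periods. Later outcomes are ignored.

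Let $h$ be the history at the start of a round. For either forecaster $i$ and any gate $g$, define

$$a_i(h,g)=\begin{cases}1&\text{if }P_i(h\,i\,g)\ge1/2,\\0&\text{otherwise},\end{cases}\qquad\quad v(h,g)=\phi_g\big(a_1(h,\cdot),a_2(h,\cdot)\big).$$

Here $h\,i\,g$ is the history in which $h$ is followed by the names of $i$ and $g$. The test $T^*$ operates as follows.

- If $s$ does not begin with the code of some $x$ with $\tau(|x|)\le m$, both forecasters pass.
- Otherwise, a round $(i,g,b)$ that follows history $h$ has the *score*
$$\big(v(h,g)-a_i(h,g)\big)(2b-1)\in\{-1,0,1\},$$
which is charged to forecaster $i$ alone.
- A forecaster fails if her charges within some single stage total at least $\theta m/2$. Otherwise she passes.

A round requires one realized forecast and at most one counterfactual question to each forecaster. The $m^2$ rounds take $O(m^3)$ steps each, so $T^*$ runs in time $O(n)$.

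### 5.3. *Extracting a Solution*

The seed pairs that survive the early stages need not form a product set. The next lemma finds a product set inside which the survivors are numerous and almost independent. It is a density-increment argument of a familiar kind, related to the weak regularity lemma of Frieze and Kannan (1999). A *rectangle* is a set of the form $A\times B$.

LEMMA 3: *Let $\mu$ be the uniform distribution on a finite set $\Omega_1\times\Omega_2$, and let $\mu(W)\ge\gamma>0$. There is a rectangle $Q$ such that $\mu(W\cap Q)\ge\gamma^{1/\theta}$ and, for every rectangle $Q'\subseteq Q$,*

$$\left|\frac{\mu(W\cap Q')}{\mu(W\cap Q)}-\frac{\mu(Q')}{\mu(Q)}\right|\le2\theta .$$

PROOF: Choose a nonempty rectangle $Q$ that maximizes $\mu(W\cap Q)/\mu(Q)^{1-\theta}$. Comparison with the whole space gives

$$\mu(W\cap Q)\ge\gamma\,\mu(Q)^{1-\theta}\ge\gamma\,\mu(W\cap Q)^{1-\theta}.$$

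This proves the first claim.

Let $Q'\subseteq Q$ be a rectangle and put $y=\mu(Q')/\mu(Q)$. By maximality and the inequality of arithmetic and geometric means,

$$\frac{\mu(W\cap Q')}{\mu(W\cap Q)}\le y^{1-\theta}\le(1-\theta)y+\theta\le y+\theta .$$

The set $Q\setminus Q'$ is a disjoint union of two rectangles. Applying the same bound to each of them shows that the ratio on the left is at least $y-2\theta$. *Q.E.D.*

THEOREM 6: *The linear-time test $T^*$ passes the truth with probability $1-2^{-\Omega(n^{1/6})}$. There is an absolute constant $c>0$ for which the following holds. Suppose independent forecasters $F_1,F_2$ jointly pass $T^*$ with probability $n^{-c}$ for all sufficiently large $n$. Then, for every exponential family $x\mapsto C_x$, a polynomial-space algorithm with oracle access to the forecasters outputs a solution of $C_x$ on input $x$. In particular, every language in EXP is decided by such an algorithm.*[^1]

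[^1]: The algorithm may query a forecaster on any horizon, seed, and history of polynomial size. Its output is written on a write-only tape and does not count toward its space.

PROOF: We first show that $T^*$ passes the truth. Fix $P_1,P_2$, draw $s$ from $P_i$, and condition on the string $x$. A round that names the other forecaster charges nothing to $i$. For a round that names $i$, the expected score given the history $h\,i\,g$ is

$$\big(v(h,g)-a_i(h,g)\big)\big(2P_i(h\,i\,g)-1\big).$$

If $a_i(h,g)=1$, the first factor is nonpositive and the second is nonnegative. If $a_i(h,g)=0$, the signs are reversed. So the charges to $i$ within a stage form a supermartingale with increments in $[-1,1]$. By the Azuma–Hoeffding inequality, they total at least $\theta m/2$ with probability at most $e^{-\theta^2m/8}$. Hence $i$ fails with probability at most $me^{-\theta^2m/8}$.

Now let $c=\theta/12$ and suppose that $F_1,F_2$ are as stated. It suffices to treat the universal family. Given $x$, put

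$$m=\tau(|x|),\qquad n=m^6,\qquad\gamma=n^{-c}=m^{-\theta/2}.$$

We may assume $x$ is long enough that the pair jointly passes with probability $\gamma$ at horizon $n$ and that $\theta\sqrt m>1$. Let $\mu$ be the uniform distribution on pairs of seeds. The bits $a_1(h,g)$ are now functions of the first seed, and the bits $a_2(h,g)$ are functions of the second.

Consider a history $h$ that begins with the code of $x$ and ends at the start of a round, and a nonempty set $A$ of seeds for $F_1$. Let $z_g(h,A)$ be the fraction of seeds in $A$ for which $a_1(h,g)=1$. We claim that

$$z(h,A)\text{ is an }(\eta/2)\text{-solution of }N_x\text{ for some }h\text{ and }A. \tag{3}$$

Suppose not. Starting from the code of $x$, we construct a sequence stage by stage. After $j$ stages, let $W_j$ be the set of seed pairs for which neither forecaster has failed in any of those stages. On any completion of the sequence, every pair that passes lies in $W_j$. Hence $\mu(W_j)\ge\gamma$.

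To construct stage $j+1$, apply Lemma 3 to $W_j$. Let $Q=A\times B$ be the resulting rectangle, and let $\nu$ be the uniform distribution on $W_j\cap Q$. These remain fixed throughout the stage.

Let $h$ be the history constructed so far, at the start of any round of this stage. Write $z=z(h,A)$, and let $z'_g$ be the fraction of seeds in $B$ for which $a_2(h,g)=1$. Each of the events

$$\{a_1(h,g)=1\},\qquad\{a_2(h,g)=1\},\qquad\{a_1(h,L(g))=a_2(h,R(g))=1\}$$

is a rectangle. Lemma 3 therefore gives, for every gate $g$,

$$|E_\nu a_1(h,g)-z_g|\le2\theta,\qquad|E_\nu a_2(h,g)-z'_g|\le2\theta,\qquad|E_\nu v(h,g)-\phi_g(z,z')|\le2\theta .$$

Suppose that $|E_\nu[v(h,g)-a_i(h,g)]|\le2\theta$ for all $i$ and $g$. Then $z_g$ and $z'_g$ both lie within $4\theta$ of $E_\nu v(h,g)$. It follows that $|z_g-z'_g|\le8\theta$ and $|z_g-\phi_g(z,z')|\le6\theta$ for every $g$. Consequently

$$|z_g-\phi_g(z,z)|\le14\theta=\eta/2$$

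for every $g$, contrary to our assumption that (3) is false. So some $i$ and $g$ violate the bound. Choosing $b$ to match the sign of the violation gives a round $(i,g,b)$ whose expected score under $\nu$ exceeds $2\theta$. Append this round to $h$ and continue.

Let $Y$ be the total score of the $m$ rounds of the stage. Then $Y\le m$ and $E_\nu Y>2\theta m$, so $\nu(Y\ge\theta m)\ge\theta$. Whenever $Y\ge\theta m$, one of the forecasters has been charged at least $\theta m/2$ and fails. Therefore

$$\mu(W_{j+1})\le\mu(W_j)-\theta\,\mu(W_j\cap Q)\le\mu(W_j)-\theta\gamma^{1/\theta}=\mu(W_j)-\frac{\theta}{\sqrt m}.$$

After $m$ stages we obtain $\mu(W_m)\le1-\theta\sqrt m<0$. This contradiction proves (3).

It remains to find a solution in polynomial space. Take $h$ and $A$ as in (3), and draw $k=\lceil18(d+1)/\eta^2\rceil$ seeds independently from $A$. Let $\hat z_g$ be the fraction of them for which $a_1(h,g)=1$. By Hoeffding's inequality, the probability that $|\hat z_g-z_g(h,A)|>\eta/6$ for some $g$ is at most $2^{d+1}e^{-(d+1)}<1$. Moving every coordinate by at most $\eta/6$ changes the error at each gate by at most $\eta/2$. So for some history and some list of $k$ seeds, $\hat z$ is an $\eta$-solution.

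The algorithm runs through all histories and all lists of $k$ seeds. For each choice it checks the $2^d$ equations one at a time, querying $F_1$ to compute the coordinates of $\hat z$ that it needs. At the first choice that gives an $\eta$-solution, it decodes the gates that represent the nodes of $C_x$. By Lemma 2, the result is a solution of $C_x$. The space used is polynomial.

Finally, given a language in EXP, let $C_x$ be a single constant node whose value records whether $x$ belongs to the language. This is an exponential family. *Q.E.D.*

Theorems 3 and 6 combine to give an exact characterization.

COROLLARY 1: *The following statements are equivalent.*

(i) *For every polynomial-time test that passes the truth with probability $1-\varepsilon$, there are independent exponential-time forecasters who each ignorantly pass with probability $1-\varepsilon-(2n+2)2^{-n}$.*

(ii) *Some independent exponential-time forecasters jointly pass $T^*$ with probability $n^{-c}$ for all sufficiently large $n$.*

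(iii) *Every exponential PPAD problem can be solved in exponential time.*

*They remain equivalent if the forecasters in* (i) *and* (ii) *must use polynomial space and the condition* PSPACE = EXP *is added to* (iii).

PROOF: Applying (i) to $T^*$ gives (ii). Under (ii), the algorithm of Theorem 6 runs in exponential time, including the time spent by its oracles. So every exponential family can be solved in exponential time. By Theorem 1, every exponential PPAD problem reduces in exponential time to such a family, which gives (iii). Theorem 3 shows that (iii) implies (i).

If the forecasters in (ii) use polynomial space, then they run in exponential time, so (iii) holds. Theorem 6 also gives PSPACE = EXP. Conversely, if PSPACE = EXP, then each digit of an exponential-time forecaster's output can be computed in polynomial space. *Q.E.D.*

COROLLARY 2: *Suppose* PSPACE $\ne$ EXP. *Consider the constants $\alpha$ for which some independent polynomial-space forecasters each ignorantly pass $T^*$ with probability $\alpha$ for all sufficiently large $n$. Their supremum is exactly $1/2$. Without a computational bound, the supremum is 1.*

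PROOF: Theorem 4(ii) achieves every $\alpha<1/2$. Any $\alpha>1/2$ gives joint passing with probability $2\alpha-1>n^{-c}$ for large $n$, and then Theorem 6 gives PSPACE = EXP. The last claim follows from Theorem 3. *Q.E.D.*

## 6. CONCLUSION

Up to an inverse-polynomial loss, one ignorant forecaster can fool any polynomial-time test that passes the truth using polynomial space. Two isolated forecasters who face counterfactual questions can be made to solve exponential PPAD. The extra cost comes entirely from their independence, since a logarithmic number of shared random bits removes it.

The analogy with two provers stops short of NEXP. The fixed points of Theorem 3 always exist and can be checked in exponential time. A nondeterministic machine can therefore guess successful forecasters for all relevant horizons and then simulate a reduction like that of Theorem 6. Any language decided by such a reduction lies in NEXP $\cap$ coNEXP.

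Two questions remain. First, when $\varepsilon\le1/4$, the forecasters of Theorem 4(i) with $\delta=1/8$ jointly pass with probability $\Omega(1/n)$ even on independent seeds, because their seeds coincide that often. Theorem 6 rules out $n^{-c}$ for polynomial-space forecasters unless PSPACE = EXP. We do not know the best exponent. Second, our reduction searches for the history at which the forecasters reveal a solution. We do not know whether some test allows that history to be found in probabilistic polynomial time.
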